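# Counting the negative elements in the inverse of a diagonally dominant matrix with positive elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n\times n$ symmetric diagonally dominant matrix $T$ with positive elements, $n\ge3$, we ask how many elements of $T^{-1}$ must be negative. Let $r$ be the ratio of the largest to the smallest off-diagonal element of $T$. We find the exact minimum for a single row, and we show that the total is at least $n(n-2)/r$. For fixed $r>2$ and $n\to\infty$, the latter bound is optimal within a factor $r/(r-1)+o(1)$. When $T$ is diagonally balanced and $0<r(r-1)\le n-2$, we sharpen it to an inequality whose extremal matrices correspond exactly to the connected triangle-free strongly regular graphs.

## 1 Introduction

This paper concerns the signs in the inverse of a symmetric diagonally dominant matrix $T=(t_{i,j})_{n\times n}$ with positive elements, i.e.,
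$$
t_{i,j}=t_{j,i}>0,\qquad t_{i,i}\ge\sum_{j\ne i}t_{i,j},\qquad i=1,\dots,n, \tag{1}
$$
where $n\ge 3$ throughout. Since $x^\top Tx\ge\sum_{i<j}t_{i,j}(x_i+x_j)^2$, such a matrix is positive definite. Under bounding conditions on its elements, Yan (2019) proved that $T^{-1}$ is within $O(n^{-2})$ of $\operatorname{diag}(1/t_{i,i})$ elementwise. He conjectured that $T$ may then be an inverse $M$-matrix, which here means that no off-diagonal element of $T^{-1}$ is positive.

We ask a quantitative question. If the off-diagonal elements of $T$ differ by at most a factor $r$, how many elements of $T^{-1}$ are forced to be negative? For a single row we obtain the exact answer for all $n$ and $r$. It implies that, for fixed $r$ and large $n$, the conjecture holds precisely when $r\le\sqrt2$. For every $r$, however, at least $n(n-2)/r$ elements are negative. When equality holds in every row of (1) and $0<r(r-1)\le n-2$, we refine this count and show that equality characterizes the connected triangle-free strongly regular graphs. We also prove that the graph of the negative elements has diameter at most $3+\log_2r$.

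The closest earlier work is due to Fiedler (2015) and Roy and Xue (2019). For a positive definite matrix with positive elements, the negative elements of the inverse form a connected graph, so there are at least $2n-2$ of them, and every connected graph occurs. Diagonal dominance alone does not improve this count, because the matrix $(3^{-|i-j|})$ satisfies (1) and has a tridiagonal inverse. Our bounds replace $2n-2$ by a quantity of order $n^2$ when $r$ is bounded.

For inverse $M$-matrices, see Johnson (1982). Willoughby (1977) gave a sufficient condition in terms of the extreme off-diagonal elements of a matrix with unit diagonal. When $T$ has a constant diagonal, it already yields the sufficiency of $r\le\sqrt2$. The size of $T^{-1}$ was studied by Yan and Xu (2012) and Hillar, Lin and Wibisono (2012), motivated by network models in which $T$ is a Fisher information matrix. To our knowledge, the number of negative elements has not been studied as a function of $r$.

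## 2 Explicit bounds on the number of negative elements

Put
$$
m:=\min_{i<j}t_{i,j},\quad M:=\max_{i<j}t_{i,j},\quad r:=\frac Mm,\quad U_i:=\sum_{j\ne i}t_{i,j},\quad \Delta_i:=t_{i,i}-U_i .
$$
Unlike Yan (2019), we do not require $\Delta_i\le M$. We call $T$ *balanced* if every $\Delta_i=0$.

Write $T^{-1}=(h_{i,j})$. Let $\Gamma$ be the graph on $\{1,\dots,n\}$ in which $i$ and $j$ are adjacent when $h_{i,j}<0$. Let $k_i$ be the degree of $i$ and $\bar k$ the average degree, so that $T^{-1}$ has $n\bar k$ negative elements. In all proofs we rescale $T$ so that $m=1$ and $M=r$.

We begin with a single row.

**Theorem 1.** *If $T$ satisfies (1), then for each $i$ either $k_i=n-1$, or $k=k_i$ satisfies*
$$
k(r-1)(r+2)\ge nr-2. \tag{2}
$$
*Conversely, if $r>1$ and an integer $1\le k\le n-2$ satisfy (2), then some balanced $T$ with $M/m=r$ has $k_i=k$ for some $i$.*

*Proof.* The notation and relations in this proof will also be used later. Fix $i$, and put $z_j=-h_{i,j}/h_{i,i}$ for $j\ne i$. The $i$th column of $TT^{-1}=I$ gives
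$$
\sum_{l\ne i}t_{j,l}z_l=t_{i,j},\qquad j\ne i. \tag{3}
$$
This system has a positive definite coefficient matrix, so it determines $z$. In the usual signless Laplacian form it reads
$$
(t_{i,j}+\Delta_j)z_j+\sum_{l\ne i,j}t_{j,l}(z_j+z_l)=t_{i,j},\qquad j\ne i. \tag{4}
$$
If $j$ maximizes $|z_j|$, all nonzero terms on the left of (4) have the same sign. This gives the classical bound $|z_j|\le1$ for all $j$.

Let $N=\{j\ne i:z_j>0\}$ and $P=\{j\ne i:z_j\le0\}$, of sizes $k=k_i$ and $p=n-1-k$. By (3), $k\ge1$. Define
$$
a=\sum_{j\in N}t_{i,j},\qquad Z=\sum_{j\in N}z_j,\qquad V=\sum_{j\in N}t_{i,j}z_j,
$$
$$
b=\sum_{j\in P}t_{i,j},\qquad Z'=\sum_{j\in P}|z_j|,\qquad V'=\sum_{j\in P}t_{i,j}|z_j|,
$$
and $D=\sum_{j\ne i}\Delta_j|z_j|$.

Add the equations (4) with $j\in N$, and subtract those with $j\in P$. The terms linking $N$ to $P$ cancel, leaving
$$
a-b=V+V'+D+2\sum_{\substack{j,l\in N\\ j\ne l}}t_{j,l}z_j+2\sum_{\substack{j,l\in P\\ j\ne l}}t_{j,l}|z_j| .
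$$
Hence
$$
a-b\ge V+V'+D+2(k-1)Z, \tag{5}
$$
and equality requires $t_{j,l}=1$ for all distinct $j,l\in N$. Since $a-V=\sum_{j\in N}t_{i,j}(1-z_j)\le r(k-Z)$ and $b\ge p$, we obtain
$$
0<Z\le Z_0:=\frac{rk-p}{r+2(k-1)}. \tag{6}
$$
On the other hand, dropping the nonpositive terms of (3) gives
$$
1\le\sum_{l\in N}t_{j,l}z_l\le rZ,\qquad j\in P. \tag{7}
$$
If $p\ge1$, then (6) and (7) give $rZ_0\ge1$, which is (2).

For the converse, let $C=\{1,\dots,k\}$. For $j\ne l$, put $t_{j,l}=r$ if exactly one of $j,l$ belongs to $C$, and $t_{j,l}=1$ otherwise. Choose the diagonal so that $T$ is balanced, and take $i\notin C$. By symmetry, $z$ has one value $\alpha$ on $C$ and one value $\beta$ on the other $p=n-1-k$ indices. With $c=r(p+1)+2(k-1)$, the system (4) becomes
$$
c\alpha+rp\beta=r,\qquad rk\alpha+(rk+2p-1)\beta=1 .
$$
Its determinant is positive. By Cramer's rule, $\alpha$ has the sign of $r(rk+p-1)>0$, and $\beta$ has the sign of
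$$
c-r^2k=nr-2-k(r-1)(r+2).
$$
Thus (2) gives $k_i=k$. If (2) is strict, the other $p$ off-diagonal elements in row $i$ of $T^{-1}$ are positive. $\square$

For $k=n-2$, condition (2) is $(n-2)r^2-2r-2(n-3)\ge0$. The positive root of this quadratic is
$$
\rho_n=\frac{1+\sqrt{1+2(n-2)(n-3)}}{n-2}.
$$
The quadratic is negative at $\sqrt2$, so $\rho_n>\sqrt2$. Also $\rho_n\to\sqrt2$ as $n\to\infty$.

**Corollary 1.** *If $T$ satisfies (1) and $r\le\rho_n$, then $T$ is an inverse $M$-matrix. For every $r>\rho_n$, some balanced $T$ with $M/m=r$ is not.*

*Proof.* If $r<\rho_n$, Theorem 1 gives $k_i=n-1$ for all $i$. If $r=\rho_n$, apply this to $T+\varepsilon[(n-2)I+\mathbf 1\mathbf 1^\top]$, whose ratio is smaller, and let $\varepsilon\downarrow0$. If $r>\rho_n$, use the matrix constructed above with $k=n-2$. $\square$

For fixed $r>2$ and large $n$, Theorem 1 permits a row in which the proportion of negative elements is about $r/(r^2+r-2)$, which is less than $1/r$. The next theorem shows that such rows must be compensated by others.

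**Theorem 2.** *If $T$ satisfies (1), then $T^{-1}$ has at least $n(n-2)/r$ negative elements.*

*Proof.* Since every $k_i\ge1$, we may assume $r<n-2$. For $k=1$, condition (2) says $r\ge n-1$. Hence every $k_i\ge2$.

For a fixed row $i$, write $U=U_i=a+b$. Then
$$
\frac1{h_{i,i}}=\Delta_i+U-V+V',\qquad \sum_jh_{i,j}=h_{i,i}(1-Z+Z'). \tag{8}
$$
We bound each term of the identity
$$
\sum_{i=1}^n(2U_i+\Delta_i)\sum_{j=1}^nh_{i,j}=\mathbf 1^\top TT^{-1}\mathbf 1=n \tag{9}
$$
from below.

Put $G=2-(a-b)/(k-1)$. By (5),
$$
2(1-Z)\ge G+\frac{V+V'+D}{k-1}. \tag{10}
$$
We have $G\ge-U/(k-1)$. Also $V-V'=\sum_{j,l\ne i}t_{j,l}z_jz_l\ge0$ by (3). Multiplying (10) by $U$ and using $k-1\le n-2$, we therefore get
$$
2U(1-Z)\ge G(U-V+V')+\frac{UD}{n-2}.
$$
Let $\delta_i=\Delta_ih_{i,i}$. By (8), $1-\delta_i=h_{i,i}(U-V+V')$. Since $V\le U$, we have $0\le\delta_i\le1$. It follows that
$$
(2U_i+\Delta_i)\sum_jh_{i,j}\ge(1-\delta_i)G+\delta_i(1-Z)+\frac1{n-2}\sum_{j\ne i}U_i\Delta_j|h_{i,j}| .
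$$
Sum over $i$, and interchange $i$ and $j$ in the last term. By (9),
$$
n\ge\sum_{i=1}^n\big[(1-\delta_i)G_i+\delta_iL_i\big], \tag{11}
$$
where $G_i$ and $L_i$ are the values in row $i$ of $G$ and of
$$
L=1-Z+\frac1{n-2}\sum_{l\in N}U_lz_l .
$$

We claim that both $G$ and $L$ are at least
$$
\gamma(k):=2-\frac{rk-p}{k-1}=1-r+\frac{n-2-r}{k-1}.
$$
For $G$, this follows from $a\le rk$ and $b\ge p$. For $L$ we distinguish two cases.

Case I: $rk\ge n-2$. Then $\gamma(k)\le1$, while $U_l\ge n-1$ gives $L\ge1$.

Case II: $rk<n-2$. Then $p\ge1$, so (7) gives $Z\ge1/r>(k-1)/(n-2)$. Summing the first inequality in (7) over $P$ also gives $\sum_{l\in N}U_lz_l\ge p$. With (10), we obtain
$$
L\ge 2-Z-\frac{k-1}{n-2}\ge2(1-Z)\ge G\ge\gamma(k).
$$

The claim and (11) yield
$$
(n-2-r)\sum_{i=1}^n\frac1{k_i-1}\le nr .
$$
The sum is at least $n/(\bar k-1)$ by convexity. Therefore $\bar k\ge(n-2)/r$. $\square$

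We now refine this bound for balanced matrices. A *strongly regular graph with parameters $(n,k,0,\mu)$* is a $k$-regular triangle-free graph on $n$ vertices in which any two distinct nonadjacent vertices have exactly $\mu$ common neighbors. It is connected exactly when $\mu\ge1$. Complete bipartite graphs $K_{k,k}$ with $k\ge2$ are included.

**Theorem 3.** *Suppose that $T$ satisfies (1), that $T$ is balanced, and that $0<r(r-1)\le n-2$. Then*
$$
r(r-1)\,\bar k(\bar k-1)\ge(n-2)(n-1-\bar k). \tag{12}
$$
*Equality holds if and only if every off-diagonal element of $T$ is $m$ or $M$, and the pairs $i\ne j$ with $t_{i,j}=M$ are the edges of a strongly regular graph with parameters $(n,k,0,\mu)$, where*
$$
\mu=\frac{n-2}{r(r-1)} .
$$
*In that case this graph is $\Gamma$.*

*Proof.* The hypothesis implies $r<n-1$, so again every $k_i\ge2$. Fix a row, and write
$$
\nu=n-2,\qquad s=r-1,\qquad x=k-1,\qquad p=\nu-x,\qquad d=rk+p .
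$$
The definition of $Z_0$ gives
$$
1-Z_0=\frac{\nu-sx}{r+2x},\qquad d-rZ_0=2p+2xZ_0=\frac{2(xd+rp)}{r+2x}.
$$
Define
$$
g=g(x):=\frac{(\nu-sx)d}{xd+rp}=\frac{2(1-Z_0)d}{d-rZ_0}.
$$
Since $Z_0>0$ and $d\ge r$, we have $g\le2$.

First, we show that
$$
2U(1-Z)\ge g\,(U-V). \tag{13}
$$
We use the following consequence of (5):
$$
U-V\ge2b+2xZ>0. \tag{14}
$$

Case I: $Z_0\ge1$. By (6), (14) and $V\le rZ$,
$$
\frac U{U-V}\le1+\frac{rZ}{2p+2xZ}\le1+\frac{rZ_0}{2p+2xZ_0}=\frac d{d-rZ_0}.
$$
As $1-Z_0\le0$, this gives $2U(1-Z)\ge2U(1-Z_0)\ge g\,(U-V)$.

Case II: $Z_0<1$, so that $0<g\le2$. Put $\tau=V/Z$ and $w=a-\tau$, so that $U=\tau+w+b$. The number $\tau$ is a weighted mean of the $t_{i,j}$ with $j\in N$. Hence $\tau\le r$ and $0<w\le rx$.

By (14), $Z\le(U-2b)/(\tau+2x)$. The expression $2U(1-Z)-g(U-\tau Z)$ is strictly decreasing in $Z$, because $g\tau<2U$. Substituting the upper bound for $Z$ gives
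$$
2U(1-Z)-g\,(U-V)\ge\frac{2U}{\tau+2x}\,\varphi(\tau,w,b),
$$
where
$$
\varphi(\tau,w,b)=2x-w+b-g\left(x+\frac{\tau b}{\tau+w+b}\right).
$$
With $x$ and $g$ fixed,
$$
\frac{\partial\varphi}{\partial\tau}=-\frac{gb(w+b)}{(\tau+w+b)^2}\le0,\qquad
\frac{\partial\varphi}{\partial w}=-1+\frac{g\tau b}{(\tau+w+b)^2}\le-\frac12,
$$
$$
\frac{\partial\varphi}{\partial b}(r,rx,b)=1-\frac{gr^2k}{(rk+b)^2}\ge1-\frac2k\ge0 .
$$
Consequently
$$
\varphi(\tau,w,b)\ge\varphi(r,rx,b)\ge\varphi(r,rx,p)=0,
$$
which proves (13). If $p\ge1$, all three derivatives are nonzero. Equality in (13) then forces $a=rk$, $b=p$, and equality in (14).

Next, we sum over the rows. Since $gV'\le2UZ'$, it follows from (8) and (13) that
$$
2U_i\sum_jh_{i,j}=\frac{2U(1-Z+Z')}{U-V+V'}\ge g(x_i),\qquad x_i:=k_i-1 .
$$
By (9),
$$
\sum_{i=1}^n[1-g(x_i)]\ge0. \tag{15}
$$
Substituting $d=\nu+r+sx$ shows that $1-g(x)=F(x)/Q(x)$, where
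$$
F(x)=rs\,x(x+1)-\nu(\nu-x),\qquad Q(x)=sx^2+\nu x+\nu r .
$$
On $[0,\infty)$, the function $F$ is strictly increasing and has a unique root $\xi$, with $0<\xi<\nu$. Inequality (12) is equivalent to $\bar k-1\ge\xi$.

We compare $F/Q$ with its tangent at $\xi$. We have
$$
F(x)=(x-\xi)[F'(\xi)+rs(x-\xi)],\qquad Q(x)-Q(\xi)=(x-\xi)[s(x+\xi)+\nu].
$$
Using these together with $rs\,\xi(\xi+1)=\nu(\nu-\xi)$, we find
$$
\frac{F'(\xi)}{Q(\xi)}(x-\xi)-\frac{F(x)}{Q(x)}
=\frac{(x-\xi)^2\,\big\{sxF'(\xi)+r\nu[\nu-rs+s(\xi+1)]\big\}}{Q(x)Q(\xi)}. \tag{16}
$$
Since $rs\le\nu$, the expression in braces is positive for $x\ge0$. Thus (15) and (16) give $\sum_i(x_i-\xi)\ge0$, which proves (12).

Suppose that equality holds in (12). Then (15) and (16) force $x_i=\xi$ for all $i$, and equality holds in (13) for every row. In particular, $\Gamma$ is regular, $p\ge1$ and $g=1$, so Case II applies.

The conditions $a=rk$ and $b=p$ say that the off-diagonal elements of $T$ equal $r$ on the edges of $\Gamma$ and $1$ elsewhere. Equality in (14) gives $V'=0$ and equality in (5). Hence $z=0$ on $P$, and $t_{j,l}=1$ for distinct $j,l\in N$. As $r>1$, the graph $\Gamma$ has no triangles.

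For $j\in N$, equation (3) now reads $(d-1)z_j+Z=r$. So $z$ is constant on $N$, and
$$
z_j=\frac r{rk+\nu}\quad(j\in N),\qquad z_j=0\quad(j\in P). \tag{17}
$$
For $j\in P$, let $\mu_{i,j}$ be the number of common neighbors of $i$ and $j$. Equation (3) becomes $(k+s\mu_{i,j})\,r/(rk+\nu)=1$. Therefore $\mu_{i,j}=\nu/(rs)$, as asserted.

Conversely, let $T$ be built from such a graph. The same two calculations show that (17), with $N$ the neighborhood of $i$, solves (3). Thus the graph is $\Gamma$. Counting the paths of length two from a vertex gives $k(k-1)=\mu(n-1-k)$, which is equality in (12). $\square$

The cancellation that led to (5) also restricts where the negative elements lie. It gives a quantitative form of Fiedler's connectivity theorem for the class (1).

**Theorem 4.** *Let $T$ satisfy (1), and let $\operatorname{dist}$ denote distance in $\Gamma$. For every $i$ and every integer $\ell\ge0$,*
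$$
\sum_{j:\ \operatorname{dist}(i,j)>\ell}t_{i,j}\le2^{-\ell}\,U_i .
$$
*Moreover, $\Gamma$ has diameter at most $3+\log_2r$.*

*Proof.* Denote the sum by $S_\ell$, so that $S_0=U_i$. Write the $i$th column of $T$ as $u+v$, where $u$ is supported on the indices within distance $\ell$ of $i$ and $v$ on the others. Put $y=T^{-1}v=e_i-T^{-1}u$. If $\operatorname{dist}(i,j)>\ell+1$, then $h_{j,l}\ge0$ for all $l$ in the support of $u$, and so $y_j\le0$.

Let $\sigma_j=1$ if $y_j>0$, and $\sigma_j=-1$ otherwise. Then
$$
S_\ell-2S_{\ell+1}\ge\sigma^\top v=\sigma^\top Ty=\sum_j\Delta_j|y_j|+\sum_{j<l}t_{j,l}(\sigma_j+\sigma_l)(y_j+y_l)\ge0 .
$$
This proves the first assertion. Letting $\ell\to\infty$ shows that $\Gamma$ is connected.

Now let $\operatorname{dist}(i,j)=\omega\ge3$, with the labels chosen so that $k_i\le k_j$. Every neighbor of $j$ is at distance greater than $\omega-2$ from $i$. Since $S_1\le S_0-S_1\le rk_i$, we get
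$$
k_j\le S_{\omega-2}\le2^{3-\omega}S_1\le2^{3-\omega}rk_i .
$$
Hence $2^{\omega-3}\le r$. $\square$

## 3 Discussion

At $\bar k=(n-2)/r$, the left side of (12) minus the right side equals $-(n-2)r$. At $\bar k=(n-2)/r+1$, it equals $(n-2)(r-1)$. So whenever equality in Theorem 3 is attainable, Theorem 2 is within one element per row of the true minimum. This happens in the following cases; for the graphs, see Brouwer and Van Maldeghem (2022).

| $\Gamma$ | $n$ | $r(r-1)$ | least $\bar k$ for balanced $T$ |
|---|---|---|---|
| $K_{k,k}$, $k\ge2$ | $2k$ | $2-2/k$ | $k$ |
| pentagon | 5 | 3 | 2 |
| Petersen | 10 | 8 | 3 |
| Clebsch (folded 5-cube) | 16 | 7 | 5 |
| Hoffman–Singleton | 50 | 48 | 7 |
| Gewirtz | 56 | 27 | 10 |
| $M_{22}$ | 77 | 75/4 | 16 |
| Higman–Sims | 100 | 49/3 | 22 |

For $n=3250$ and $r(r-1)=3248$, equality in (12) is attainable if and only if there is a Moore graph of degree 57 and diameter 2.

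The following example shows that the proportion $1/r$ in Theorem 2 is nearly optimal for every large $r$. Fix $r>2$ and $q$ with $1/(r-1)<q<1$. Form a circulant graph on $\mathbb Z_n$ by including each pair $\{c,-c\}$, $c\ne0$, in the connection set independently with probability $q$. Its degree $k$ has mean $qn+O(1)$, and the number of common neighbors of two distinct vertices has mean $q^2n+O(1)$.

Changing one of the at most $n/2$ choices changes each of these counts by at most 4. By the bounded differences inequality (McDiarmid, 1989), each count deviates from its mean by more than $n^{2/3}$ with probability at most $2\exp(-n^{1/3}/4)$. For large $n$ we can therefore fix a graph in which no such deviation occurs.

Let $A$ be its adjacency matrix, and put $R=A/k$. The off-diagonal elements of $R^2$ are $(1+o(1))/n$, and its diagonal elements are $1/k$. Every positive power of $R$ is stochastic with elements at most $1/k$. Hence all elements of $R^\ell=R^{\ell-2}R^2$ are $(1+o(1))/n$, uniformly for $\ell\ge3$. Take
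$$
T=\Big(I-\frac R2\Big)^{-1}=\sum_{\ell\ge0}2^{-\ell}R^\ell .
$$
Its row sums equal 2 and its diagonal elements exceed 1, so it is strictly diagonally dominant. For $i\ne j$,
$$
t_{i,j}=\frac1{2n}\Big(1+\frac{A_{i,j}}q+o(1)\Big).
$$
Thus $M/m\to1+1/q<r$, while $T^{-1}$ has only $k=(q+o(1))n$ negative elements in each row. As all the constraints are strict, the zeros of $T^{-1}$ may also be replaced by small positive numbers.

Let $q_n(r)$ be the least value of $\bar k/(n-1)$ over matrices satisfying (1) with $M/m\le r$. Theorem 2 and this example give
$$
\frac1r\le\liminf_{n\to\infty}q_n(r)\le\limsup_{n\to\infty}q_n(r)\le\frac1{r-1},\qquad r>2 .
$$
At $r=2$ the limit is exactly $1/2$. Indeed, for $n\ge4$, take $|C|=\lfloor n/2\rfloor$ in the construction for Theorem 1. Both block sizes then satisfy (2), so $\Gamma$ is complete bipartite.

We have not determined the exact limiting proportion for $r>2$, nor whether (12) persists for unbalanced matrices or for $r(r-1)>n-2$. The logarithmic order in Theorem 4 is optimal, since $t_{i,j}=3^{-|i-j|}$ gives a path of diameter $1+\log_3r$. The best base of the logarithm therefore lies between 2 and 3, and we leave its value open.
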